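# The Price of Truthfulness in Assigning Decisions to Human Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Valera, Singla and Gomez-Rodriguez showed that a pool of biased experts, each applying her own risk thresholds, decides more accurately and more fairly when cases are matched to experts than when they are handed out at random. However, an expert who cares how the cases are decided can steer such a matching by changing her thresholds. Random assignment gives her no reason to do so. How much of the benefit of matching survives if we insist on this property?

We answer this question for experts who commit to their thresholds and take at most one case per round. With $g$ sensitive groups and announced thresholds, we give a truthful polynomial-time mechanism that attains a fraction $1/(g+1)$ of the optimal accuracy, defined as utility above that of the worst decisions. It also keeps the disparate impact of the expected decisions below $(g+\alpha)/(g+1)$ whenever $\alpha$ is attainable. As the number of cases per round grows, both worst-case guarantees are optimal among all randomized truthful mechanisms. If thresholds must instead be learned from decisions and scores do not repeat, every truthful algorithm that treats experts symmetrically has exactly the expected utility and acceptance counts of random assignment. With i.i.d. rounds, tolerating an $O(\sqrt T)$ gain from manipulation over $T$ rounds asymptotically recovers the guarantees for announced thresholds.

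## 1 Introduction

Courts and other institutions commonly hand out cases by lottery. Valera et al. [15] proposed replacing the lottery with an optimized matching. They model each expert as a threshold rule on a risk score, with one threshold per sensitive group. They then match cases to experts for utility and fairness, and learn the thresholds by posterior sampling when these are unknown.

Their method works by routing cases around the experts' convictions. A judge who thinks the institution detains too many people is given the high-risk cases, which she would detain anyway. This frees her harsher colleagues to detain the borderline ones. If she cares about those borderline defendants, she can protect them by becoming more lenient than she really is. Under a lottery she would gain nothing by this.

In this paper, we ask what an assignment algorithm can achieve if it is *truthful*, meaning that no expert ever gains by adopting thresholds other than her own. Experts keep the thresholds they adopt, and they care about all decisions, whoever takes them. We show:

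I. **With known thresholds, truthfulness costs a factor $g+1$.** A quota mechanism guarantees a fraction $1/(g+1)$ of the optimal accuracy, and disparate impact at most $(g+\alpha)/(g+1)$ whenever $\alpha$ is attainable (Theorem 1). With $m$ cases per round, no truthful mechanism improves either worst-case guarantee by more than $O(1/m)$ (Theorem 5). For a binary attribute, the limits are one third of the optimal accuracy, and disparate impact $2/3$ on some pools where exact parity is possible.

II. **With unknown thresholds, exact truthfulness costs the entire benefit.** If scores do not repeat within a group, every truthful learning algorithm performs exactly like random assignment on average over relabelings of the experts (Theorem 6). With i.i.d. rounds, allowing an $O(\sqrt T)$ gain from manipulation asymptotically restores the guarantees in I. Allowing any $o(T)$ gain does not improve them (Proposition 3 and Corollary 7).

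The bounds in I come from a structural result: every truthful mechanism is payoff-equivalent, away from ties, to holding a separate vote on each case (Theorem 4). Diversity removes the cost. With at least $2m$ experts, any group-wise threshold rule can be reproduced exactly and truthfully, provided that on each case $m$ experts agree with it (Proposition 2).

To our knowledge, incentives have not been studied in the model of [15]. The closest work is by Baron et al. [5], who assign child-welfare cases to investigators with private preferences over their own caseloads, and by Dhull et al. [7], who bound the price of strategyproof reviewer assignment when reviewers care about their own submissions. Both differ from our setting, where the private quantity is the decision rule itself. Measuring truthfulness without money by an approximation ratio follows [8, 14].

Quota voting is classical [3, 4, 13], and with one group and as many experts as cases our mechanism is one of Moulin's generalized medians [13]. Earlier characterizations of truthful lotteries assume ordinal incentives [9, 10] or unrestricted utilities [11]. They do not apply to our $g$-parameter utilities, and restricting utilities can admit new truthful rules [12]. We borrow the idea of differentiating incentive constraints from Barberà et al. [2], who used it for smooth rules; we need no smoothness. For learning with payments, Babaioff et al. [1] showed that deterministic truthful bandit auctions must separate exploration from exploitation.

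## 2 Preliminaries

In this section, we recall the model of [15], allowing any number of groups.

**Cases and experts.** A *docket* consists of $m$ cases. Case $i$ has a score $p_i\in(0,1)$ and a group $z_i\in[g]$. Group $z$ has $m_z$ cases, which we rank by decreasing score, breaking ties in a fixed way.

There is a set $V$ of $n\ge m$ experts. Expert $v$ has thresholds $\theta_v\in(0,1)^g$. She *accepts* case $i$ (decides $d_i=1$) if $p_i\ge\theta_{v,z_i}$, and *rejects* it otherwise. A *profile* is a point $\theta\in\Omega=(0,1)^{n\times g}$. We write $S_i\subseteq V$ for the set of experts who would accept case $i$. An *assignment* gives each case to a different expert, who decides it.

**Accuracy and fairness.** For a cost $c\in(0,1)$, the utility of the decisions $d$ is $\sum_i d_i(p_i-c)$ [6, 15]. Since this can be negative, we measure it from the worst possible decisions and call the result *accuracy*:

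$$\mathrm{acc}_c(d)=\sum_i d_i(p_i-c)+\sum_i(c-p_i)^+=\sum_i|p_i-c|\;\mathbb I\big[d_i=\mathbb I[p_i\ge c]\big].$$

Let $\mathrm{OPT}_c(\theta)$ be the highest accuracy of any assignment. For possibly random decisions, define

$$k_z=\mathbb E\sum_{i:z_i=z}d_i,\qquad W=\mathbb E\sum_i d_ip_i .$$

The expected utility is $W-c\sum_zk_z$. The *disparate impact* is $\mathrm{DI}=\max_{z,z'}\,(k_z/m_z-k_{z'}/m_{z'})$, taken over nonempty groups.

## 3 Problem Formulation

In this section, we give the experts preferences and define truthfulness.

**Experts who care about outcomes.** A threshold rule maximizes utility when the cost $c$ is replaced by the threshold. Accordingly, an expert with true thresholds $\theta_v$ has payoff

$$\mathbb E\sum_i d_i(p_i-\theta_{v,z_i})=W-\theta_v\cdot k .$$

Each expert *adopts* thresholds, possibly false ones, and then decides by them. As in [15], these stay fixed.

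— *Known thresholds.* The adopted thresholds are announced. For each docket, a *mechanism* is a Borel map from adopted profiles to lotteries over assignments.

— *Unknown thresholds.* There are $T$ rounds, whose dockets have an arbitrary joint distribution that does not depend on the thresholds. Experts adopt thresholds before the first round. A *learning algorithm* chooses each assignment from the dockets so far, the earlier decisions and its own random coins. Here $k$ and $W$ are expected totals over all rounds.

**Truthfulness.** In both settings $k$ and $W$ are bounded Borel functions of the adopted profile. We call the mechanism or algorithm *truthful* if, for all $v$, $\theta$ and $\theta_v'$,

$$W(\theta)-\theta_v\cdot k(\theta)\ \ge\ W(\theta'_v,\theta_{-v})-\theta_v\cdot k(\theta'_v,\theta_{-v}).\tag{1}$$

The *manipulation gain* is the supremum of the right side minus the left side.

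Uniformly random assignment is truthful. However, it can lose a factor $n$ in accuracy, because the only case that matters may be decided correctly by only one expert.

Optimal matching is not truthful. Take one group, $c=0.5$, and two cases with scores $0.8$ and $0.6$. Let two experts have thresholds $0.55$ and $0.7$, and let all others have $0.9$. The optimal matching gets both cases accepted, and the second expert's payoff is $0$. If she adopts $0.9$, only the first case is accepted and her payoff is $0.1$.

## 4 Proposed Algorithms

In this section, we give a truthful mechanism for known thresholds and adapt it to unknown ones. Proofs are in Appendices A and B.

**Decisions under known thresholds.** The mechanism first holds a vote on each case, and then finds experts who will carry out the results. Quotas limit how many cases a coalition can win, so that such experts always exist.

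Choose a real *pivot* $t_z\in[0,m_z]$ for each group. Set $\ell_z=\max\{t_z,m_z-t_z\}$ and $L=\sum_z\ell_z$, and require $n\ge 2L$. The *balanced* pivot $t_z=m_z/2$ meets this requirement for every $n\ge m$. Define

$$\lambda(s)=\sup\Big\{\lambda\ge0:\ \sum_z\min\{\lambda,\ell_z\}\le s\Big\},\qquad
\phi_z(s)=\begin{cases}\min\{\lambda(s),t_z\}& s\le n/2,\\ m_z-\min\{\lambda(n-s),m_z-t_z\}& s\ge n/2.\end{cases}$$

Since $\lambda(s)=\infty$ for $s\ge L$, both expressions equal $t_z$ at $s=n/2$. The function $\phi_z$ is nondecreasing, with $\phi_z(0)=0$ and $\phi_z(n)=m_z$.

Let $s_{z,r}$ be the number of experts who would accept the case of rank $r$ in group $z$. The *quota mechanism* draws an assignment under which this case is accepted with probability

$$x_{z,r}=\min\big\{1,\ (\phi_z(s_{z,r})-r+1)^+\big\}.\tag{2}$$

**Theorem 1.** *For every docket and every pivot with $n\ge2L$, a lottery over assignments satisfying (2) exists and can be computed in polynomial time, and the mechanism is truthful. With the balanced pivot, for every $n\ge m$ and every profile:*

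*(a) for every $c$, the expected accuracy is at least $\mathrm{OPT}_c/(g+1)$;*

*(b) if some assignment has $\mathrm{DI}\le\alpha$, the mechanism has $\mathrm{DI}\le(g+\alpha)/(g+1)$.*

The balanced mechanism uses neither $c$ nor $\alpha$, so all these guarantees hold at once. With a larger pool, the pivot can be aimed at a given rule, such as the optimal fair threshold rule of [6].

**Proposition 2.** *Let $n\ge2m$, and let $d^*$ be a group-wise threshold rule that accepts $t_z$ cases of group $z$. Suppose that each case would be decided as in $d^*$ by at least $L$ experts, where $L\le m$ is defined above. Then the quota mechanism with pivot $t$ produces $d^*$ with probability one. With $L-1$ in place of $L$, there is a profile on which no assignment produces $d^*$.*

Thus, under this kind of diversity assumption, truthfulness costs nothing. For the pool size $n=3m$ used in the experiments of [15], two thirds of the experts may be arbitrarily biased if the rest agree with $d^*$.

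**Decisions under unknown thresholds.** We assign at random for $T_0=\min\{T,\lfloor n\sqrt{2gT}\rfloor\}$ rounds. In each later round, we run the balanced quota mechanism if the observed decisions determine all the sets $S_i$, and assign at random otherwise.

**Proposition 3.** *Suppose the dockets are i.i.d. across rounds. On every profile, this algorithm can be coupled with the balanced quota mechanism so that they differ in at most $2n\sqrt{2gT}$ rounds in expectation. Its manipulation gain is at most $4mn\sqrt{2gT}$.*

## 5 Limits of Truthful Assignment

In this section, we show that these worst-case guarantees are asymptotically optimal and that exact truthfulness rules out useful learning. Proofs are in Appendices C to F.

### 5.1 Known Thresholds

Call a profile *generic* if no threshold $\theta_{v,z}$ equals the score of a case in group $z$.

**Theorem 4.** *Fix a docket and a truthful mechanism. There are nondecreasing functions $f_i:2^V\to[0,1]$, with $f_i(\emptyset)=0$ and $f_i(V)=1$, such that on every generic profile*

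$$k_z=\sum_{i:z_i=z}f_i(S_i),\qquad W=\sum_ip_if_i(S_i).\tag{3}$$

In particular, $k_z$ does not depend on the thresholds for any other group. A truthful mechanism therefore cannot tell, in its expected outcome, whether the experts it needs for one group are also needed for another. It must divide every coalition's capacity among the groups in advance, and this causes the loss.

**Theorem 5.** *Let $n\ge m$.*

*(a) Let $N=\lfloor m/g\rfloor\ge1$ and $c\in(0,1)$. There is a docket on which every truthful mechanism has, for some profile with $\mathrm{OPT}_c>0$, expected accuracy at most*

$$\frac{1+2/N}{g+1}\,\mathrm{OPT}_c .$$

*(b) Let $g\ge2$ and $\alpha\in\{0,1/N,\dots,1\}$. Take any docket in which each group has $N$ cases with distinct scores. For every truthful mechanism, there is a profile on which some assignment has $\mathrm{DI}=\alpha$ while the mechanism has*

$$\mathrm{DI}\ \ge\ \frac{g+\alpha-1/N}{g+1}.$$

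Both bounds hold however large the pool is.

### 5.2 Unknown Thresholds

**Theorem 6.** *Suppose that, with probability one, no two cases of the same group have equal scores in any of the $T$ rounds. Let a learning algorithm be truthful. Then, on every profile, the averages of $k$ and $W$ over the $n!$ relabelings of the experts equal their values under uniformly random assignment.*

So if the algorithm treats experts symmetrically, or if their thresholds are drawn i.i.d., it has the same expected utility and the same expected acceptance counts as random assignment. The synthetic experiments of [15] use continuous scores and i.i.d. experts. In that setting, *any* learning algorithm that beats random assignment in expected utility can be manipulated, whether or not it uses posterior sampling.

The assumption on ties is needed. If a single docket repeats, one can rotate the experts through its cases for $n$ rounds and then run the quota mechanism, which is exactly truthful.

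Proposition 3 avoids Theorem 6 by allowing a small manipulation gain. This relaxation does not avoid Theorem 5.

**Corollary 7.** *Repeat a docket from Theorem 5 in every round. Consider learning algorithms, one for each horizon $T$, with manipulation gain $o(T)$. There are a profile and an infinite sequence of horizons along which the per-round averages of $k$ and $W$ converge to limits satisfying the corresponding bound of Theorem 5.*

In particular, when $m\ge3g$, no algorithm has both sublinear regret against the optimal matching on all instances and sublinear manipulation gain.

## 6 Conclusions

We have determined the worst-case cost of assigning cases to experts without giving them a reason to distort their thresholds. With announced thresholds and large dockets, the cost in accuracy is a factor $g+1$, and it disappears for sufficiently large and diverse pools. With learned thresholds and scores that do not repeat, exact truthfulness leaves symmetric algorithms no expected advantage over a lottery.

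Our results are theoretical, and the worst-case pools in Theorem 5 may be unlike real ones. We have assumed, as in [15], that all experts use the same scores and keep their thresholds fixed. It would be interesting to treat experts who hold private information about cases or who revise their thresholds over time. It also remains open whether the $O(\sqrt T)$ gain in Proposition 3 can be reduced.

## A Proofs of Theorem 1 and Proposition 2

**Basic properties.** By definition, $\sum_z\min\{\lambda(s),\ell_z\}=\min\{s,L\}$ and $\lambda(s)\ge s/g$. Hence $\phi_z(s)\ge\min\{s/g,t_z\}$ for all $s$.

Put $\bar\phi_z(s)=m_z-\phi_z(n-s)$. This is the function $\phi_z$ for the pivots $m_z-t_z$. The rejection probabilities are given by (2) with $\bar\phi_z$, with ranks counted from the bottom and with rejecting experts counted. So every argument about acceptances has a mirror image for rejections.

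Since $s_{z,r}$ is nonincreasing in $r$,

$$x_{z,r}>0\ \Longrightarrow\ x_{z,r'}=1\ \text{ for all } r'<r.\tag{4}$$

We also have

$$\sum_z\max\{\phi_z(s),\bar\phi_z(s)\}\le s.\tag{5}$$

Indeed, for $s\le n/2$ the summand is $\min\{\lambda(s),\ell_z\}$. For $s\ge n/2$ it is $\max\{m_z-\lambda(n-s),\ell_z\}$, which is at most $2\ell_z-\min\{\lambda(n-s),\ell_z\}$ because $m_z\le2\ell_z$. The sum is then at most $\max\{2L-n+s,L\}\le s$.

**Existence of the lottery.** Write $x_i$ for the probability in (2). For each case $i$, create an accept node with demand $x_i$, adjacent to $S_i$, and a reject node with demand $1-x_i$, adjacent to $V\setminus S_i$. Give each expert capacity one. By max-flow min-cut, all demands can be met if every set $D$ of nodes with positive demand has total demand at most its number $s$ of neighbors.

Suppose $D$ contains the accept node of $i$ and the reject node of $j$, with $i$ and $j$ in the same group. By (4), the rank of $j$ is at least that of $i$, so $S_j\subseteq S_i$. Then $s=n\ge m$, and the condition holds.

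Otherwise, each group contributes only one kind of node to $D$. If group $z$ contributes accept nodes, and $r$ is their largest rank, their demand is at most

$$r-1+x_{z,r}\le\phi_z(s_{z,r})\le\phi_z(s).$$

If it contributes reject nodes, their demand is likewise at most $\bar\phi_z(s)$. So (5) gives the condition.

The flow is a fractional assignment in which case $i$ puts mass $x_i$ on $S_i$. The Birkhoff–von Neumann decomposition turns it into a lottery over assignments in polynomial time.

**Truthfulness.** Expert $v$ affects $x_i$ only through whether $v\in S_i$, and joining $S_i$ cannot lower $x_i$. Her true thresholds therefore maximize each term $x_i(p_i-\theta_{v,z_i})$ of her payoff.

**A counting bound.** We claim that, if some assignment accepts at least $K$ cases of group $z$, then

$$k_z\ge y:=\min\{K/(g+1),\,t_z\}.\tag{6}$$

Assume $y>0$ and let $r=\lceil y\rceil$. At least $K-r+1$ of the accepted cases have rank $r$ or larger. Their experts are distinct, and all would accept the case of rank $r$. So

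$$s_{z,r}\ge K-r+1>K-y\ge gy,$$

and therefore $\phi_z(s_{z,r})\ge y$. Thus $x_{z,r}\ge y-r+1>0$, and (4) gives (6).

For the balanced pivot, $t_z=m_z/2\ge K/(g+1)$, so (6) reads $k_z\ge K/(g+1)$.

**Part (a).** Fix a group. Let $H$ linearly interpolate the partial sums of the weights $(p_i-c)^+$ in rank order. It is concave and nondecreasing, with $H(0)=0$.

If an optimal assignment accepts $K$ cases of the group, its correct acceptances there contribute at most $H(K)$ to its accuracy. By (4) and (6), those of the mechanism contribute

$$H(k_z)\ge H\big(K/(g+1)\big)\ge H(K)/(g+1).$$

Add the mirror bound for correct rejections and sum over groups.

**Part (b).** Let an assignment with $\mathrm{DI}\le\alpha$ have acceptance rates $a_z$. By (6) and its mirror image,

$$\frac{a_z}{g+1}\le\frac{k_z}{m_z}\le1-\frac{1-a_z}{g+1}=\frac{g+a_z}{g+1}.$$

Hence $k_z/m_z-k_{z'}/m_{z'}\le(g+a_z-a_{z'})/(g+1)\le(g+\alpha)/(g+1)$. ∎

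**Proposition 2.** For $r\le t_z$ we have $s_{z,r}\ge L$. So $\phi_z(s_{z,r})\ge t_z\ge r$ and $x_{z,r}=1$. The mirror argument gives $x_{z,r}=0$ for $r>t_z$.

For the last claim, let $L-1$ experts follow $d^*$. In each group, let all other experts give every case the decision that $d^*$ gives less often there (either one, if tied). Then $\sum_z\ell_z=L$ cases can be decided as in $d^*$ only by those $L-1$ experts. ∎

## B Proof of Proposition 3

Fix $v$ and $z$. For a docket, let $X$ be its smallest group-$z$ score that is at least $\theta_{v,z}$. If there is none, set $X=\infty$. Mark a case attaining $X$, or an arbitrary case if $X=\infty$.

In each of the first $T_0$ rounds, the marked case goes to $v$ with probability $1/n$, independently of the docket. Let $B\sim\mathrm{Bin}(T_0,1/n)$ count these rounds.

A later docket contains a group-$z$ case that $v$ would accept, but is not known to accept, only if its $X$ is strictly smaller than the $B$ values from those rounds. By exchangeability, this has probability at most

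$$\mathbb E\frac1{B+1}\le\frac n{T_0+1}.$$

The same holds for rejections. By a union bound over $v$, $z$ and the two decisions, the expected number of rounds in which the algorithm does not run the quota mechanism is at most

$$T_0+(T-T_0)\frac{2gn^2}{T_0+1}\le2n\sqrt{2gT}.$$

Each such round changes an expert's payoff by at most $m$. Apply this at both profiles in (1), and use the truthfulness of the quota mechanism. ∎

## C Proof of Theorem 4

We first prove a lemma that also applies to learning algorithms. Derivatives are taken in the sense of distributions on $\Omega$, and $\partial_{v,a}$ denotes $\partial/\partial\theta_{v,a}$.

For an expert $v$, a set $A\subseteq V\setminus\{v\}$ and $\delta\in(0,1]$, let $\Phi_\delta$ replace $\theta_u$ by $\theta_v+\delta(\theta_u-\theta_v)$ for each $u\in A$. This invertible linear map sends $\Omega$ into itself. For $\chi\in C_c^\infty(\Omega)$, put $\chi_\delta=\chi\circ\Phi_\delta^{-1}$. This is again a test function, and on its support $\|\theta_u-\theta_v\|_\infty\le\delta$ for all $u\in A$.

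**Lemma 8.** *Let $k$ and $W$ be bounded Borel functions satisfying (1), and let $G=\partial_{v,b}k_z$.*

*(i) The function $U_v=W-\theta_v\cdot k$ is convex in $\theta_v$, with subgradient $-k$, and $\partial_{v,b}W=\theta_v\cdot\partial_{v,b}k$.*

*(ii) For every $A$, we have $\langle G,\chi_\delta\rangle=\delta^{g|A|}\langle G,\chi\rangle$.*

*(iii) For $A=\{u\}$, we have $\langle\partial_{u,a}G,\chi_\delta\rangle=\delta^{g-1}\langle\partial_{u,a}G,\chi\rangle$.*

*Proof.* By (1), $U_v$ is a supremum of affine functions of $\theta_v$ with bounded slopes, and the function with slope $-k(\theta)$ attains it. So $U_v$ is convex and Lipschitz in $\theta_v$, with subgradient $-k$. By Fubini's theorem, $\partial_{v,b}U_v=-k_b$. Expanding the left side gives (i). Differentiating again gives $\partial_{v,a}k_b=\partial_{v,b}k_a$ for every expert $v$.

Let $u\ne v$, and apply $\partial_{u,z}\partial_{v,b}$ to the identity $U_u-U_v=-(\theta_u-\theta_v)\cdot k$. The left side becomes $\partial_{u,z}k_b-\partial_{v,b}k_z$. The right side becomes

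$$\partial_{u,z}k_b-\partial_{v,b}k_z-\sum_a(\theta_{u,a}-\theta_{v,a})\,\partial_{u,z}\partial_{v,b}k_a .$$

So the last sum is zero. Since $\partial_{u,z}k_a=\partial_{u,a}k_z$, this says

$$X_uG=0,\qquad\text{where } X_u=(\theta_u-\theta_v)\cdot\nabla_u .$$

Applying $\partial_{u,a}$ gives $X_u(\partial_{u,a}G)=-\partial_{u,a}G$.

Now let $X=\sum_{u\in A}X_u$. This vector field has divergence $g|A|$, and $\delta\frac{d}{d\delta}\chi_\delta=-X\chi_\delta$. So any distribution $F$ with $XF=-\beta F$ satisfies

$$\delta\frac d{d\delta}\langle F,\chi_\delta\rangle=(g|A|-\beta)\,\langle F,\chi_\delta\rangle .$$

Taking $\beta=0$ and $\beta=1$ proves (ii) and (iii). ∎

The scores cut $(0,1)^g$ into finitely many open boxes, which we call *chambers*. A *cell* is a product of $n$ chambers. The generic profiles are the points of the cells.

**Step 1: $k$ and $W$ are constant on each cell.** If all experts lie in one chamber $C$, they agree on every case. So $k$ is constant on $C^n$, whatever the mechanism does.

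Let $\chi$ be supported in a cell in which $\theta_v\in C$, and take $A=V\setminus\{v\}$. For small $\delta$, the support of $\chi_\delta$ lies in $C^n$, so $\langle\partial_{v,b}k_z,\chi_\delta\rangle=0$. Lemma 8(ii) gives $\langle\partial_{v,b}k_z,\chi\rangle=0$. As $v$, $b$ and $z$ were arbitrary, $k$ equals a constant $\kappa$ almost everywhere on the cell.

Suppose that, for some $\theta_{-v}$, we have $k=\kappa$ for almost every $\theta_v$ in a chamber. Then $U_v$ is affine there, its subgradient is unique, and $k=\kappa$ for every $\theta_v$ in that chamber. Apply this with Fubini's theorem for $v=1,\dots,n$ in turn. After step $j$, we have $k=\kappa$ for all $\theta_1,\dots,\theta_j$ and almost all values of the remaining thresholds in the cell. So $k=\kappa$ on the whole cell.

Finally, if a change in one expert's thresholds leaves $k$ unchanged, then (1), applied in both directions, shows that it leaves $W$ unchanged.

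**Step 2: crossing one score.** Let $v$ move to an adjacent chamber by lowering $\theta_{v,z}$ across a group-$z$ score $p$. Let $\Delta k$ and $\Delta W$ be the resulting changes.

By (1), the affine function $\theta_v\mapsto\Delta W-\theta_v\cdot\Delta k$ is nonpositive on the old chamber and nonnegative on the new one. It therefore vanishes on their common facet, and equals $J(p-\theta_{v,z})$ for some $J\ge0$. Thus

$$\Delta k=Je_z,\qquad\Delta W=pJ,$$

where $e_z$ is the unit vector of group $z$. In particular, $k_z$ does not depend on the thresholds for other groups.

**Step 3: different scores do not interact.** Let another expert $u$ lower $\theta_{u,z}$ across a score $p'\ne p$. Denote the jumps in $k_z$ caused by $v$ and $u$ by $J$ and $J'$ when that expert moves first, and by $\tilde J$ and $\tilde J'$ when she moves second. Both orders lead to the same $k_z$ and $W$, so

$$\tilde J-J=\tilde J'-J',\qquad p(\tilde J-J)=p'(\tilde J'-J').$$

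Hence $\tilde J=J$. The jump caused by $v$ at $(z,p)$ therefore depends only on which other experts have group-$z$ thresholds below $p$.

Start with all group-$z$ thresholds just above $p$. Let $F_{z,p}(S)$ be the increase in $k_z$ when those of the experts in $S$ move just below $p$. Then $F_{z,p}$ is nondecreasing, and the jump caused by $v$ when the set of others below $p$ is $S$ equals $F_{z,p}(S\cup\{v\})-F_{z,p}(S)$. Also, $F_{z,p}(V)$ is the number of group-$z$ cases with score $p$, since the experts agree on every group-$z$ case before and after the move.

Set $f_i=F_{z_i,p_i}/F_{z_i,p_i}(V)$. The two sides of each equation in (3) have the same jump between any two adjacent cells. Both vanish on the cell where everyone rejects everything. So they are equal. ∎

## D Proof of Theorem 5

**Setup.** For (a), give each group $N$ distinct scores with $p_i-c\in[w,(1+\frac1{N+1})w]$, for some small $w>0$. Give the remaining $m-gN$ cases the score $c$. In every profile below, all experts reject these remaining cases, so they contribute nothing. For (b), use the given docket. All profiles below are chosen generic.

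Apply Theorem 4. Let $f_{z,r}(s)$ be the average of $f_i(S)$ over sets $S$ of size $s$, where $i$ is the case of rank $r\le N$ in group $z$. The average of $k_z$ over all relabelings of a profile is then $\sum_rf_{z,r}(s_{z,r})$. Relabeling does not change what assignments can achieve. It therefore suffices to prove the bounds for these averages.

**A capacity bound.** Suppose $s$ experts accept all $gN$ ranked cases and the others reject everything. At most $s$ cases can be accepted, so

$$\sum_z\sum_{r\le N}f_{z,r}(s)\le s.\tag{7}$$

**Staircases.** A *staircase of height $K$* in group $z$ consists of $K$ experts who accept exactly the top $K,K-1,\dots,1$ cases of that group, respectively, while all others reject the whole group. These $K$ experts can together get the top $K$ cases accepted. Whatever the thresholds for other groups are, the mechanism accepts on average

$$h_z(K)=\sum_{r=1}^Kf_{z,r}(K+1-r)$$

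cases of group $z$. For $0\le M\le N$, inequality (7) and $f_{z,r}\le1$ give

$$\sum_z\sum_{K=0}^Mh_z(K)=\sum_{s=1}^M\sum_z\sum_{r=1}^{M+1-s}f_{z,r}(s)\le\sum_{s=1}^M\min\{s,\,g(M+1-s)\}\le\frac{g(M+1)^2}{2(g+1)}.\tag{8}$$

The last step holds because $\min\{s,g(M+1-s)\}$ is concave and vanishes at $0$ and $M+1$. Its sum is thus at most its integral over that interval.

**Part (a).** We have $\sum_z\sum_{K=1}^NK=gN(N+1)/2$. Comparing with (8) for $M=N$, there are $z$ and $K\ge1$ with

$$h_z(K)\le\frac{1+1/N}{g+1}\,K .$$

Take this staircase, and let everyone reject all other groups. Then $\mathrm{OPT}_c\ge wK$. The mechanism's average accuracy is at most $(1+\frac1{N+1})\,w\,h_z(K)$. Since $(1+\frac1{N+1})(1+\frac1N)=1+\frac2N$, the bound follows.

**Part (b).** In a *mirror staircase of height $K$*, there are $K$ experts who reject exactly the bottom $K,\dots,1$ cases of the group, respectively, while all others accept the whole group. Let $\bar h_z(K)$ be the mechanism's average number of rejections in that group. Exchanging acceptances and rejections in the proofs of (7) and (8) shows that (8) also holds for $\bar h_z$.

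Put $M=(1-\alpha)N$. For $z\in[g]$ and $0\le K\le M$, let $z'$ be the cyclic successor of $z$, and consider the following profile.

- Group $z$ has a staircase of height $K$, formed by experts $1,\dots,K$.
- Group $z'$ has a mirror staircase of height $M-K$, formed by experts $K+1,\dots,M$.
- In every other group, all experts accept exactly the top $K$ cases.

Use the first $M$ experts to accept $K$ cases of group $z$ and reject $M-K$ cases of group $z'$. Give the remaining cases to the other experts. This assignment accepts $K+\alpha N$ cases of group $z'$ and $K$ cases of every other group, so it has $\mathrm{DI}=\alpha$.

For the mechanism, $k_{z'}-k_z=N-\bar h_{z'}(M-K)-h_z(K)$ on average over relabelings. By (8), the mean of this quantity over the $g(M+1)$ pairs $(z,K)$ is at least $N-(M+1)/(g+1)$. Hence, on some profile,

$$\mathrm{DI}\ge1-\frac{1-\alpha+1/N}{g+1}=\frac{g+\alpha-1/N}{g+1}.\qquad∎$$

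## E Proof of Theorem 6

**Each transcript comes from a box.** Fix the dockets and the algorithm's coins. A vector $d\in\{0,1\}^{mT}$ of decisions then determines all the assignments. The profiles that produce $d$ form a possibly empty box

$$B_d=\Omega\cap\prod_{v,z}(l_{v,z},h_{v,z}].$$

Here $l_{v,z}$ is the highest group-$z$ score rejected by $v$, and $h_{v,z}$ is the lowest one accepted by her, with default values $0$ and $1$.

The realized number of acceptances in each group is a linear combination of the indicators of these $2^{mT}$ boxes, with coefficients at most $mT$. The same is true of the realized total accepted score. By dominated convergence, $k$ and $W$ are continuous along profiles that converge from below in every coordinate.

**Experts do not interact.** Fix $u\neq v$, groups $a,b,z$, and a test function $\chi$. Put $F=\partial_{u,a}\partial_{v,b}k_z$, and define $\chi_\delta$ with $A=\{u\}$.

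Integrating $\partial_{u,a}\partial_{v,b}\chi_\delta$ over $B_d$ gives a signed sum of integrals of $\chi_\delta$ over at most four faces of $B_d$. Faces on the boundary of $\Omega$ contribute nothing. Each other face lies in a set

$$\{\theta_{u,a}=p_i,\ \theta_{v,b}=p_j\},$$

where case $i$ belongs to group $a$ and was assigned to $u$, and case $j$ belongs to group $b$ and was assigned to $v$. Each case has only one expert, so $i\ne j$.

On the support of $\chi_\delta$ we have $\|\theta_u-\theta_v\|_\infty\le\delta$. The part of the face satisfying this has $(ng-2)$-dimensional volume at most

$$(2\delta)^g\ \text{ if } a\ne b,\qquad(2\delta)^{g-1}\,\mathbb I\big[|p_i-p_j|\le\delta\big]\ \text{ if } a=b .$$

Let $q(\delta)$ be the probability that two distinct cases of the same group have scores within $\delta$ of each other. By assumption, $q(\delta)\to0$ as $\delta\to0$. Taking expectations gives

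$$|\langle F,\chi_\delta\rangle|\le C\,\delta^{g-1}\big(\delta+q(\delta)\big),$$

where $C$ does not depend on $\delta$.

By Lemma 8(iii), the left side equals $\delta^{g-1}|\langle F,\chi\rangle|$. Letting $\delta\to0$ shows that $F=0$. Lemma 8(i) then gives

$$\partial_{u,a}\partial_{v,b}W=\theta_v\cdot\partial_{u,a}\partial_{v,b}k=0 .$$

**Conclusion.** Let $R$ be $W$ or any $k_z$. Take a smooth probability density $\eta$ with compact support in $(0,1)^{ng}$, and put

$$R_\varepsilon(\theta)=\int R(\theta-\varepsilon y)\,\eta(y)\,dy\qquad\text{for }\theta\in(\varepsilon,1)^{ng}.$$

This function is smooth, and its mixed derivatives across different experts vanish. So, for any reference profile $\theta^0$ in its domain,

$$R_\varepsilon(\theta)=R_\varepsilon(\theta^0)+\sum_v\big[R_\varepsilon(\theta_v,\theta^0_{-v})-R_\varepsilon(\theta^0)\big].$$

By continuity from below, $R_\varepsilon\to R$ pointwise as $\varepsilon\to0$. Hence $R(\theta)=\sum_vR_v(\theta_v)$ on all of $\Omega$, for some functions $R_v$. Averaging over relabelings $\pi$,

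$$\frac1{n!}\sum_\pi R(\theta_{\pi(1)},\dots,\theta_{\pi(n)})=\frac1n\sum_w\sum_vR_v(\theta_w)=\frac1n\sum_wR(\theta_w,\dots,\theta_w).$$

On the profile $(\theta_w,\dots,\theta_w)$, every case is decided as expert $w$ would decide it. The right side is therefore the value of $R$ when each case goes to each expert with probability $1/n$, which is its value under uniformly random assignment. ∎

## F Proof of Corollary 7

For each horizon $T$, average the algorithm's assignment lotteries over the $T$ rounds. This gives a mechanism for the repeated docket, with manipulation gain $o(T)/T$.

This mechanism depends on the profile only through $(S_1,\dots,S_m)$, which takes finitely many values. By compactness, these mechanisms converge along a subsequence of horizons. The limit is Borel and satisfies (1), so Theorem 5 applies to it. ∎
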